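# DETECTING PATTERN CHANGE DOES NOT REQUIRE TRACKING THE PATTERN: MINIMAX RATES UNDER ISOTROPIC NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream of $T$ observations in $\mathbb R^n$ can vary because a fixed pattern is forced more strongly or because the pattern moves. We determine how much motion is needed to tell these apart. We assume a fixed known rank, independent observations, amplitudes with known bounds, and isotropic sub-Gaussian noise with a known bound $\sigma$. Amplitude laws and noise levels may change at every step.

If $\sigma^4n$ exceeds a constant multiple of $T$, no motion of unknown orientation is reliably detectable. If $1+\sigma^4n$ is below a small multiple of $T$, put $\rho^2=\sigma^2(1+\sigma^2)\sqrt n/T$. The minimax separation for paths of smoothness $\nu\in(0,1]$ and radius $L$ then has order
$$\min\{1,\ L,\ L^{1/(4\nu+1)}\rho^{4\nu/(4\nu+1)}\},$$
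provided the optimal block length exceeds a multiple of $(1+\sigma^2)^2\log T$. We also find the rate for rougher paths of small diameter, above a noise floor. Drift, leave-and-return and hopping of a fixed shape all have threshold $\rho$. A polynomial-time test attains these rates, including in dimensions where the pattern cannot be estimated consistently.

## 1 INTRODUCTION

A large anomaly in an environmental field need not mean that its spatial structure has changed. The paper *Stronger forcing is not pattern change in environmental streams under equal norms*, cited here as [SF], formalises this as a test between a constant and a moving subspace. Without noise, its mean pattern motion identifies drift, leave-and-return and hopping under lag conditions. With noise, its Theorem 4 treats one-way drift by tracking the subspace in trailing windows. It leaves minimax rates and higher-rank paths open.

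We obtain these rates with a test that does not track. Table 1 compares the guarantees at unit signal scale.

**Table 1.** Guarantees for noisy streams. Our assumptions are in §2.

| | [SF] | This paper |
|---|---|---|
| Paths | One-way drift, rank one | All three classes and smoothness classes, any fixed rank |
| Amplitude and noise | Constant modulus, i.i.d. noise | Laws may change at every step |
| Record length | $T\gg(1+\sigma^2)^2(n+\log T)$ | $T\gtrsim1+\sigma^4n$ |
| Motion needed for drift | $\gg(1+\sigma^2)\sqrt{(n+\log T)/T}$ | $\gtrsim\sigma\sqrt{1+\sigma^2}\,n^{1/4}/\sqrt T$ |
| Threshold | Oracle or held-out null streams | Determined by the model bounds |
| Impossibility results | For specified monitors | For all tests, matching the rates |

**Related work.** The closest rate is that of Su and Wang (2017, 2020). Their kernel tests for constant factor loadings detect local alternatives of size $n^{-1/4}T^{-1/2}m^{1/4}$ at bandwidth $1/m$. This is the strong-factor case $\sigma^2\asymp1/n$ of our stochastic term $\rho m^{1/4}$, and we do not claim it as new. Fu et al. (2023) and Peng et al. (2024) obtain faster rates against changes visible in a weighted cross-sectional average. Wu and Zhou (2021) test a constant span with locally stationary factors in fixed or slowly growing dimension. Düker and Pipiras (2024) and Koo et al. (2026) separate span changes from variance changes across two regimes. These results are asymptotic, and several allow dependence that we exclude.

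Our tools have several sources. The nonparametric testing exponent and mixture method are Ingster's (Ingster and Suslina, 2003), and the iterated-logarithm cost of adaptation is due to Spokoiny (1996). The barrier $\sigma^4n\asymp T$ is the spiked-model threshold (Baik et al., 2005; Onatski et al., 2013). We use diagonal-deleted PCA (Abbe et al., 2022) and diagonal-free quadratic statistics (Chen and Qin, 2010). Sample splitting and asymmetry were used to reduce spectral bias by Koltchinskii and Lounici (2016) and Chen et al. (2021).

**Research gap.** We know of no matching upper and lower bounds for nonparametric motion of an unknown subspace that cover dimension and noise level down to the spectral threshold. The obstacle is that the squared error in estimating the null subspace can exceed the squared detection threshold by a factor $\sqrt n$.

**Our contributions.** Under Assumption 1:

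1. We prove three lower bounds that apply to every test (§3).
2. We determine the minimax separation in $(T,n,\sigma,L,\nu)$ under the conditions of Theorem 2, and deduce noisy guarantees for the three classes of [SF] (§4).
3. We construct a test from an oblique projector and give a finite-sample power condition for arbitrary paths (§5).

## 2 PROBLEM FORMULATION: THE SIZE OF A PATTERN CHANGE

**Model.** Let $S_t=\operatorname{span}(U_t)$ be a deterministic path of $k$-dimensional subspaces, where $1\le k<n$. The frames $U_t$ are orthonormal and $P_t=U_tU_t^\top$. We observe
$$x_t=U_ta_t+\varepsilon_t,\qquad t=1,\dots,T.$$
The null hypothesis, *stronger forcing*, is that $S_t$ is constant. Its value is unknown.

**Assumption 1.** All the $a_t$ and $\varepsilon_t$ are independent. For known $A\ge3\sqrt k$ and $\sigma>0$,
$$\|a_t\|\le A,\qquad \mathbb Ea_ta_t^\top\succeq I_k,\qquad \mathbb E\varepsilon_t\varepsilon_t^\top=\sigma_t^2I_n,\qquad \mathbb Ee^{\langle v,\varepsilon_t\rangle}\le e^{\sigma^2\|v\|^2/2}\quad(v\in\mathbb R^n).$$
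The laws and the levels $\sigma_t$ are unknown and may depend arbitrarily on $t$.

After rescaling and conditioning on the path, this contains Assumption 1 of [SF]. In rank one it also contains every deterministic schedule with $1\le|a_t|\le A$.

Fix $\alpha\in(0,1/4]$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(k,A,\alpha)$.

**Definition 1 (Dispersion and roughness).** Let $d$ be the Euclidean norm of the principal angles. Set
$$D^2=\frac1{T^2}\sum_{s,t}d(S_s,S_t)^2,\qquad \omega(w)^2=\max_{1\le\Delta\le w}\frac1T\sum_{t>\Delta}d(S_t,S_{t-\Delta})^2 .$$
For $0<\nu\le1$, the class $\mathcal P(\nu,L)$ consists of paths with $\omega(w)\le L(w/T)^\nu$ for all $w\ge1$. Its subclass $\mathcal P_0(\nu,L)$ also requires diameter at most $\psi_0$, the constant in Theorem 3.

The triangle inequality and summation over lags give $\omega(T)/2\le D\le\sqrt2\,\omega(T)$. Thus $D$ is comparable to root-mean-square pattern motion at the best lag.

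**Definition 2 (Minimax separation).** For a class $\mathcal P$, let $\delta^*(\mathcal P)$ be the infimum of $\delta$ for which some test has level $\alpha$ and power at least $1-\alpha$ against all paths in $\mathcal P$ with $D\ge\delta$. Both requirements are uniform over Assumption 1.

Throughout, with a constant $C_h$ fixed in Lemma 3,
$$\kappa=1+\sigma^2,\qquad\tau^2=\sigma^2\kappa,\qquad\rho^2=\frac{\tau^2\sqrt n}T,\qquad h=\lceil C_h\kappa^2\log(T/\kappa^2)\rceil .$$
Our upper bounds assume, for a large constant $C_0$, that
$$T\ge C_0(1+\sigma^4n).\tag{1}$$

## 3 IMPOSSIBILITY FOR ALL MONITORS

We hide small tilts behind compensating changes of amplitude and noise level.

**Construction 1 (Energy-matched tilts).** Put $p=n-k$. Partition time into blocks of size at most $w\le T$, and choose $f_t\in[0,\delta]$. For each block $B$, draw $v_B$ independently and uniformly from $\{0\}^k\times\{\pm p^{-1/2}\}^p$. With $u_t=f_t^2/p$ and independent uniform signs $\zeta_{tj}$, set
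$$x_t=\sqrt{1+u_t}\sum_{j\le k}\zeta_{tj}\mathbf e_j+\zeta_{t1}f_tv_{B(t)}+N(0,(\sigma^2-u_t)I_n).$$
The null stream has $f\equiv0$. Every such stream has $\mathbb E\|x_t\|^2=k+n\sigma^2$.

**Theorem 1 (Three obstructions).** *In each case below, the worst-case type I and type II errors of any test sum to at least $5/8$.*

*(i) Small tilts. The alternatives are those of Construction 1, with $\delta\le c\min\{1,\rho(T/w)^{1/4}\}$.*

*(ii) Jitter. Here $T\ge C$ and $0<\delta\le\min\{1,\sigma\sqrt n\}$. The alternatives are paths with $D\ge c\delta$ and diameter at most $C\delta$.*

*(iii) Weak signal. Here $\sigma^4n\ge16k^4T$. The alternatives are the rigid rotations of any one given path.*

Part (iii) shows that the dependence on $\sigma^4n$ in (1) is necessary.

## 4 IDENTIFIABILITY AT THE MINIMAX BOUNDARY

Define the optimal block length and its rate by
$$w_*=T(\rho/L)^{4/(4\nu+1)},\qquad r=L^{1/(4\nu+1)}\rho^{4\nu/(4\nu+1)}.$$
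They satisfy $r=L(w_*/T)^\nu=\rho(T/w_*)^{1/4}$.

**Theorem 2 (Detection boundary).** *Suppose Assumption 1 and (1) hold, with $L>0$ and $0<\nu\le1$.*

*(i) If $w_*\ge h$, then*
$$\delta^*(\mathcal P(\nu,L))\asymp\min\{1,L,r\}.$$

*(ii) For any $w_*$, if $\sigma\sqrt n\ge\min\{1,LT^{-\nu}\}$, then*
$$\delta^*(\mathcal P_0(\nu,L))\asymp\min\{1,L,r+LT^{-\nu}\}.$$
*For $\mathcal P(\nu,L)$ the same lower bound holds, and the upper bound holds with $L(h/T)^\nu$ in place of $LT^{-\nu}$.*

Call a path *regular with constant $C_{\rm r}$* if $\omega(w)\le C_{\rm r}D\sqrt{w/T}$ for all $w\ge1$, either in time order or after listing odd times before even times. A linear tilt and a tent-shaped excursion over a fixed fraction of the record are regular, with constants independent of their size. So is equal hopping, which the reordering turns into one central jump.

**Corollary 1 (Drift, leave-and-return and hopping).** *Under Assumption 1 there is $C=C(k,A,\alpha,C_{\rm r})$ with the following property. If $T\ge C(1+\sigma^4n)$, one level-$\alpha$ test has power at least $1-\alpha$ against every regular path with $D\ge C\rho$. For each of the three shapes, no level-$\alpha$ test has this power against all paths of that shape with $D\ge c\rho$.*

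Samples from a fixed nonconstant $C^1$ curve are regular with $D\asymp1$ for large $T$. Letting $\alpha$ decrease slowly therefore gives vanishing risk whenever $1+\sigma^4n=o(T)$. Theorem 4 of [SF] needs $\kappa^2(n+\log T)=o(T)$ for that conclusion.

Our range includes $\sigma^4n\ll T\ll\sigma^2n$. There, even a constant rank-one pattern with known unit amplitudes cannot be estimated consistently in Gaussian noise: its sufficient statistic is a unit vector plus $N(0,\sigma^2I_n/T)$.

## 5 MOTION SCORES AND DECISION

Split time into the folds $I_j=\{t:t\equiv j\bmod3\}$. The test uses a small constant $\eta$ and large constants $w_0,C_1$. We write $\operatorname{avg}$ for an arithmetic mean.

**Pilot.** Let $X$ have columns $x_t/\sqrt{|I_0|}$ for $t\in I_0$.

- *Regime I*, $\tau^2n/T\le\eta^2$. Let $V$ hold the top $k$ orthonormal eigenvectors of $XX^\top$.
- *Regime II*, otherwise. Set the diagonal of $X^\top X$ to zero, let $R$ hold the top $k$ orthonormal eigenvectors of the result, and put $V=XR$.

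**Oblique projector.** For an $n\times k$ matrix $W$, let $Q_W$ project onto the orthogonal complement of a $k$-dimensional space containing its columns. Draw independent uniform signs $\zeta_t$ and define
$$H_t(W)=x_tx_t^\top-\frac{\|Q_Wx_t\|^2}{n-k}I,\qquad Z_\pm=\operatorname*{avg}_{t\in I_1}(1\pm\zeta_t)H_t(V)V,$$
$$\Pi=Z_+(Z_-^\top Z_+)^{-1}Z_-^\top .$$

**Energy check.** Divide $I_2$ into consecutive windows $J$ of between $h$ and $2h$ elements. Set $\Psi_J=\operatorname{avg}_{t\in J}Z_+^\top H_t(Z_+)Z_+$.

**Motion scores.** Let $\mathcal G$ be the set of powers of two in $[1,T/w_0]$. For $m\in\mathcal G$, cut the record into $m$ intervals whose lengths differ by at most one. Their intersections with $I_2$ are the blocks $B$. Put
$$K_{st}=(x_t^\top\Pi x_s)\,\big(x_s^\top(I-\Pi)x_t\big),\qquad\mathcal K_m=\operatorname*{avg}_B\ \operatorname*{avg}_{s\ne t\in B}K_{st}.$$

**Decision rule.** Let $\ell_m=\log(3+\log_2m)$. Declare pattern change if any of the following occurs:

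- $Z_-^\top Z_+$ is singular;
- $\lambda_{\min}(\Psi_J)<1/8$ for some $J$;
- $\mathcal K_m>C_1\rho^2\sqrt{m\ell_m}$ for some $m\in\mathcal G$.

Two cancellations drive the test. The identity $\Pi(I-\Pi)=0$ removes every noise level $\sigma_t$ from the mean score. Also, $Z_+$ and $Z_-$ use disjoint observations, so their errors enter through an inner product of order $\tau^2\sqrt n/T$. Using a single basis would introduce its squared error, of order $\tau^2n/T$. The energy check catches patterns with a direction nearly orthogonal to the fitted space.

**Theorem 3 (Finite-sample level and power).** *Under Assumption 1 and (1), the test has level $\alpha$. Its power is at least $1-\alpha$ against every path with*
$$D\ge C\Big[\min_{m\in\mathcal G}\big\{\omega(T/m)+\rho(m\ell_m)^{1/4}\big\}+\omega(6h)\Big].\tag{2}$$
*There is a constant $\psi_0>0$ such that $\omega(6h)$ can be omitted for paths of diameter at most $\psi_0$. If the test uses only one prespecified $m$, the result holds for that $m$ with $\ell_m$ replaced by $1$.*

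**Corollary 2 (Cost of unknown smoothness).** *Under Assumption 1, fix $n,\sigma,L$ and $1/4<\nu_0<\nu_1\le1$, and allow constants to depend on them. Put*
$$r_T(\nu)=\big(\sqrt{\log\log T}/T\big)^{2\nu/(4\nu+1)}.$$
*For large $T$, the test has power at least $1-\alpha$ on*
$$\bigcup_{\nu\in[\nu_0,\nu_1]}\{(S_t)\in\mathcal P(\nu,L):D\ge Cr_T(\nu)\}.$$
*If $C$ is replaced by a sufficiently small constant, no level-$\alpha$ test does.*

## 6 DISCUSSION AND CONCLUSION

In this model the stream must first show that a pattern exists, which requires $T\gtrsim\sigma^4n$. Beyond that point, motion of a fixed shape is detectable at size $\rho$. This is a factor $n^{1/4}$ below the usual estimation scale $\tau\sqrt{n/T}$. The three shapes that defeat different monitors in [SF] share this threshold.

**Limitations and outlook.** The test works at a fixed horizon. It needs the rank, the signal bounds and an upper bound on the noise. Its constants are not optimised, and we report no experiments. The proofs use isotropy and temporal independence. For paths of large diameter with $w_*<h$, the bounds in Theorem 2(ii) can differ by a factor of order $h^\nu$. We have not closed that gap, nor treated rough paths below the stated noise floor.

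## A DETAILED PROOFS

**Proof map.** Section A.1 proves Theorem 1. Section A.2 derives Theorem 2 and the corollaries from Theorems 1 and 3. Sections A.3–A.6 prove Theorem 3.

**Shared tools.** Write $|Y|_q=(\mathbb E\|Y\|^q)^{1/q}$. Unmarked matrix norms are operator norms, and $s_{\min}$ is the least singular value. For $k$-dimensional spaces with projectors $P,P'$,
$$\tfrac2\pi d\le\|(I-P)P'\|_F\le d.$$
Every frame of one space is within $d$ of some frame of the other. We also use four standard inequalities.

- **(T1)** Martingale differences satisfy $|\sum y_i|_4^2\lesssim\sum|y_i|_4^2$, by the Burkholder and Minkowski inequalities.
- **(T2)** Independent centred variables with $|y_i|_4\le1$ satisfy $\Pr(\sum_{i\le m}y_i>x\sqrt m)\le C/(mx^4)+e^{-cx^2}$ (Nagaev, 1979).
- **(T3)** A symmetric perturbation $F$ moves a top-$k$ eigenspace with eigengap $g$ by distance $\lesssim\|F\|/g$ (Yu et al., 2015).
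- **(T4)** Take $N$ noise vectors as in Assumption 1. With probability at least $1-4e^{-x}$, their matrix has norm $\lesssim\sigma\sqrt{n+N+x}$ and
$$\|\operatorname{avg}(\varepsilon_t\varepsilon_t^\top-\sigma_t^2I)\|\lesssim\sigma^2\Big(\sqrt{\tfrac{n+x}N}+\tfrac{n+x}N\Big).$$
These are the usual sphere-net and Bernstein bounds (Vershynin, 2018, Ch. 4).

### A.1 Impossibility (Theorem 1)

We use that the two errors sum to at least $1-\mathrm{TV}$ between any null mixture and any alternative mixture, and that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

**Part (i).** Put $\chi_0=\delta^2/(\sigma^2\sqrt p)$ and $e_t=u_t/\sigma^2\le\chi_0/\sqrt p$. Since $p\asymp n$, the hypothesis gives
$$Tw\chi_0^2/\kappa^2\lesssim c^4,\qquad\kappa\chi_0\lesssim c^2,\qquad Tw\chi_0^4\lesssim c^8.\tag{3}$$
The second bound follows from the first if $\sigma\le1$, and from $\delta\le c$ otherwise. The third follows from the first two. In particular $e_t\le1/2$, and the construction satisfies Assumption 1.

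*Step 1: the first $k$ coordinates.* These are independent with laws $g_{u_t}$, where $g_u$ is the law of $\sqrt{1+u}\,\zeta+N(0,\sigma^2-u)$. We claim the Hellinger bound
$$H(g_u,g_0)\lesssim u/(\sigma^2\kappa).$$
For $\sigma\le1$, condition on $\zeta$. The Gaussian Kullback–Leibler divergence is $\lesssim u^2/\sigma^4$, which proves the claim.

For $\sigma>1$, write $y=1+u$ and $s=\sigma^2-u$. Using $|\tanh x-x|\le|x|^3$,
$$\begin{aligned}\partial_u\log g_u(z)&=-\frac{z^2+y}{2s^2}+\tanh\Big(\frac{\sqrt y\,z}s\Big)\Big(\frac z{2s\sqrt y}+\frac{\sqrt y\,z}{s^2}\Big)\\&=-\frac y{2s^2}+\frac{yz^2}{s^3}+O\Big(\frac{z^4}{s^4}\Big).\end{aligned}$$
This has $L^2(g_u)$ norm $\lesssim\sigma^{-4}$. Integrating $\partial_u\sqrt{g_u}$ proves the claim.

Let $\mathbb Q$ have the alternative's first $k$ coordinates and independent $N(0,\sigma^2)$ remaining coordinates. Its squared Hellinger distance from the null is $\lesssim T\chi_0^2/\kappa^2\lesssim c^4$.

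*Step 2: the other coordinates.* Let $L_v$ be the likelihood ratio of an alternative to $\mathbb Q$. For Gaussian densities on $\mathbb R^p$, completing the square gives
$$\int\frac{\varphi_{\mu,(1-e)I}\,\varphi_{\mu',(1-e)I}}{\varphi_{0,I}}=(1-e^2)^{-p/2}\exp\frac{\langle\mu,\mu'\rangle-e(\|\mu\|^2+\|\mu'\|^2)/2}{1-e^2}.$$
Apply this with $\mu=\zeta f_tv_B/\sigma$ and $\mu'=\zeta'f_tv_B'/\sigma$. Here $\zeta,\zeta'$ are conditionally independent draws of $\zeta_{t1}$ given the first coordinate $z$. Their correlation is
$$R_t=\mathbb E\zeta\zeta'=\mathbb E\tanh^2\frac{\sqrt{1+u_t}\,z}{\sigma^2-u_t}\lesssim\frac1\kappa .$$
Put $X_B=\sqrt p\langle v_B,v_B'\rangle$ and $y_t=\sqrt p\,e_t/(1-e_t^2)\le2\chi_0$. By Hoeffding's lemma and $-\log(1-x)\le x/(1-x)$, time $t$ contributes to $\mathbb E_{\mathbb Q}L_vL_{v'}$ a factor at most
$$e^{-y_t^2(1-e_t^2)/2}\,\mathbb Ee^{\zeta\zeta'y_tX_B}\le\exp\{R_ty_tX_B+\tfrac12y_t^2(X_B^2-1)+\tfrac12y_t^2e_t^2\}.$$

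The $X_B$ are independent normalised sums of signs. For small $a'$ they satisfy $\mathbb Ee^{aX_B+a'(X_B^2-1)}\le e^{C(a^2+a'^2)}$. In block $B$ we have $a\lesssim|B|\chi_0/\kappa$ and $a'\lesssim|B|\chi_0^2\lesssim c^4$. Since $\sum_B|B|^2\le Tw$, (3) gives
$$\mathbb E_{v,v'}\mathbb E_{\mathbb Q}L_vL_{v'}\le e^{Cc^4}.$$
For small $c$, the two steps put the alternative mixture within total variation $1/4$ of the null.

**Part (ii).** Draw $g_t$ independently and uniformly from $\{\pm\delta/\sqrt n\}^n$, and set
$$x_t=2\sum_{j\le k}\zeta_{tj}\mathbf e_j+\zeta_{t1}g_t.$$
The last term is independent of the signs and is admissible noise. So this is a null law.

Given $(g_t)$, it is also a noiseless stream satisfying Assumption 1, with
$$S_t=\operatorname{span}(\mathbf e_1+z_t,\mathbf e_2,\dots,\mathbf e_k),\qquad z_t=g_t^\perp/(2+g_{t1}).\tag{4}$$
Here $g_t^\perp$ keeps the last $p$ coordinates. For spaces of this form with tilts $\|z_t\|\le1$, we have $d(S_s,S_t)\asymp\|z_s-z_t\|$. The $z_t$ are independent and centred, with norms of order $\delta$. Hence the diameter is $O(\delta)$, and
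$$D^2\asymp\operatorname{avg}\|z_t\|^2-\|\operatorname{avg}z_t\|^2\gtrsim\delta^2$$
with probability at least $1-C/T\ge7/8$. Conditioning on this event changes the law by at most $1/8$.

**Part (iii).** Take $x_t=OU_t\zeta_t+N(0,\sigma^2I)$, with $O$ Haar distributed and $\zeta_t$ independent sign vectors. Relative to pure noise,
$$1+\chi^2=\mathbb E\exp\Big(\sigma^{-2}\sum_t\zeta_t^\top U_t^\top OU_t\zeta_t'\Big)\le\mathbb E\exp\Big(\frac{k^2}{2\sigma^4}\sum_t\|U_t^\top OU_t\|_F^2\Big).$$
The inequality holds because, given $O$, each summand is symmetric and bounded by $k\|U_t^\top OU_t\|_F$.

Each of the $k^2T$ matrix entries has the law of $O_{11}$, whose even moments are at most those of $N(0,1/n)$. Jensen's inequality therefore gives
$$1+\chi^2\le\big(1-k^4T/(\sigma^4n)\big)^{-1/2}.$$
The total variation from pure noise is below $1/10$. The same holds for a constant path, and the triangle inequality finishes the proof. ∎

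### A.2 The boundary and its consequences

**Proof of Theorem 2.** *Upper bounds.* Every path in the class has $D\lesssim\min\{1,L\}$. This settles the case $L\le\rho$, where $r\ge L$.

Otherwise take the largest power of two $m\le\min\{T/w_*,T/w_0\}$. Then
$$\omega(T/m)+\rho m^{1/4}\lesssim r+LT^{-\nu}.$$
Apply the single-scale form of Theorem 3. Its remaining term is $\omega(6h)\lesssim L(h/T)^\nu$, which is $\lesssim r$ when $w_*\ge h$.

*Lower bounds.* In Construction 1 take consecutive blocks of integer length $w\in[2,T]$, the last possibly shorter, and $f_t=\delta|\sin(\pi t/w)|$. The path has the form (4) with $z_t=f_tv_{B(t)}/\sqrt{1+u_t}$. The profile vanishes at multiples of $w$ and has variance $\asymp\delta^2$ over a period. Hence
$$D\asymp\delta,\qquad d(S_s,S_t)\lesssim\delta\min\{1,|s-t|/w\}.\tag{5}$$
So the path lies in $\mathcal P_0(\nu,L)$ whenever $\delta\le c\min\{1,L(w/T)^\nu\}$.

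If $w_*\ge2$, Theorem 1(i) with $w=\min\{T,\lfloor w_*\rfloor\}$ gives $\delta^*\gtrsim\min\{1,L,r\}$. Under the noise-floor condition, Theorem 1(ii) with $\delta=c\min\{1,LT^{-\nu}\}$ gives $\delta^*\gtrsim\min\{1,LT^{-\nu}\}$. This last bound also covers $w_*<2$, since then $r\le2LT^{-\nu}$. ∎

**Proof of Corollary 1.** Run the test at level $\alpha/2$ in each of the two orders. Assumption 1 and $D$ are invariant under reordering. Choose $m$ to be a large constant. The ratio $h/T$ is small when $T/\kappa^2$ is large, so regularity lets us absorb both $\omega$ terms in (2).

For necessity, use Theorem 1(i) with one block and $\delta\asymp\rho$. Take $f_t=\delta t/T$, a tent of height $\delta$ with zero plateaus, or $f_t=\delta\mathbf 1\{t\text{ even}\}$. Each has $D\asymp\delta$. ∎

**Proof of Corollary 2.** Put $\ell=\log\log T$. For the upper bound, take $m\asymp(T/\sqrt\ell)^{2/(4\nu+1)}$ in (2). Since $\nu\ge\nu_0>1/4$, this scale is available and $\omega(6h)=o(r_T(\nu))$ uniformly in $\nu$.

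For the lower bound, let $w_j=4^j$ and define $\nu^{(j)}$ by
$$L(w_j/T)^{\nu^{(j)}}=\rho(\ell T/w_j)^{1/4}.$$
Keep the $N\asymp\log T$ indices with $\nu^{(j)}\in[\nu_0,\nu_1]$. Their $w_j$ exceed a fixed positive power of $T$. Use the sine profiles with $\delta_j=c\rho(\ell T/w_j)^{1/4}$, replacing $u_t$ by zero in Construction 1. By (5), these paths lie in $\mathcal P(\nu^{(j)},L)$ and have $D\asymp c\,r_T(\nu^{(j)})$.

Let $\bar L_j$ be the mixture likelihood ratio to the null. The Gaussian identity above with $e=0$ gives, for some $R\in[0,1]$,
$$\mathbb E_0\bar L_i\bar L_j\le\mathbb E\exp\sum_t(Rq_t+q_t^2/2),\qquad q_t=f_tf_t'\langle v_{B(t)},v'_{B'(t)}\rangle/\sigma^2 .$$
Here $\sum q_t^2\lesssim\ell/\sqrt{w_iw_j}=o(1)$. For $i\le j$, condition on the coarser vectors $v'$ and average over the finer signs. This yields
$$\mathbb E_0\bar L_i\bar L_j\le\exp\{CTw_i\delta_i^2\delta_j^2+o(1)\}\le\exp\{Cc^4\ell\,2^{-|i-j|}+o(1)\}.$$
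Average over $(i,j)$. Pairs with $|i-j|\le\ell$ contribute $O(\ell(\log T)^{Cc^4-1})=o(1)$ for small $c$. The other pairs contribute at most $1+o(1)$. Thus the uniform mixture over scales approaches the null in total variation. ∎

### A.3 The pilot and the two bases

From now on, implied constants do not depend on $\eta,w_0,C_0$. We choose $\eta$ small and $w_0$ large, and then $C_0$ large. Put $b^2=1+\tau^2n/T$. Condition (1) then gives
$$\max\{\kappa/\sqrt T,\ \rho,\ T^{-1/4},\ \sigma^2\sqrt{n/T}\}\le\eta,\qquad\sigma^2b^2\le2\kappa,\qquad b^2\le2\sqrt n,\tag{6}$$
and $h\le|I_2|$. In Regime II we have $\sigma^2/\kappa\le1/(C_0\eta^2)$. Hence $\tau\le\eta$ and $n>T$ there.

Write $M_t=U_t\mathbb E[a_ta_t^\top]U_t^\top$, so that $P_t\preceq M_t\preceq A^2P_t$. Let $\Theta(S)^2=\operatorname{avg}_{t\le T}d(S_t,S)^2$. Then $D\le2\Theta(S)$ for every $S$.

**Lemma 1 (Pilot).** *With probability at least $1-\alpha/4$:*

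*(a) $\|V\|\lesssim b$ and $\max_t\|P_tV\|\lesssim1$.*

*(b) $\|(I-P_S)V\|\lesssim\Theta(S)+\tau\sqrt{n/T}$ for all $k$-dimensional $S$.*

*(c) If $S_t\equiv\operatorname{span}(U)$, then $s_{\min}(U^\top V)\ge3/4$.*

*Proof.* Write $X=N+E$ for signal plus noise. Each of the finitely many bounds below fails with probability at most a small multiple of $\alpha$.

*Regime I.* Part (a) is immediate. We have $\mathbb E\|NE^\top\|_F^2\lesssim\sigma^2n/T$. With (T4), this shows that $XX^\top$ differs from $NN^\top$ plus a scalar matrix by $O(\tau\sqrt{n/T})$.

Let $S_*$ minimise $\Theta$, with projector $P_*$. Then $\|NN^\top-P_*NN^\top P_*\|\lesssim\Theta(S_*)$. By Chebyshev's inequality, the $k$th eigenvalue of $P_*NN^\top P_*$ is at least $1-C\Theta(S_*)^2-C/\sqrt T$. If $\Theta(S_*)$ is below a small constant, (T3) proves (b) for $S_*$. Otherwise (b) is trivial. It extends to all $S$ because $d(S,S_*)\le2\Theta(S)$. Part (c) follows from (b).

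*Regime II.* Let $\operatorname{Off}$ delete the diagonal. For a unit vector $v$ and a uniformly random subset $J$ of $I_0$,
$$\sum_{s\ne t}v_sv_t\langle\varepsilon_s,\varepsilon_t\rangle=4\,\mathbb E_J\Big\langle\sum_{s\in J}v_s\varepsilon_s,\sum_{t\notin J}v_t\varepsilon_t\Big\rangle .$$
Given $J$, the two vectors $y,y'$ are independent and $\sigma$-sub-Gaussian. With $g$ standard Gaussian,
$$\mathbb Ee^{4z\langle y,y'\rangle}\le\mathbb Ee^{8z^2\sigma^2\|y\|^2}=\mathbb Ee^{4z\sigma\langle y,g\rangle}\le(1-16z^2\sigma^4)^{-n/2}.$$
Take $z=\pm\sqrt{T/n}/(8\sigma^2)$. Jensen's inequality, Chernoff's bound and a net of size $9^T$ give $\|\operatorname{Off}(E^\top E)\|\lesssim\sigma^2\sqrt{n/T}$. Also $\mathbb E\|N^\top E\|_F^2\le A^2\sigma^2$. Therefore
$$\|\operatorname{Off}(X^\top X)-N^\top N\|\lesssim\eta .$$

By (T4), $\|E\|\lesssim\sigma\sqrt{n/T}$. Applying (T4) in each $S_t$ with $x=T$ gives $\max_t\|P_tE\|\lesssim\sigma$. Together with $\|N\|\le A$ and $\|(I-P_S)N\|\lesssim\Theta(S)$, these prove (a) and (b).

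Under the null, $\lambda_k(N^\top N)\ge1-C/\sqrt T$. Weyl's inequality gives $R^\top N^\top NR\succeq(1-C\eta)I$. Since $\|U^\top ER\|\lesssim\eta$, part (c) follows. ∎

Condition on fold $I_0$ in this event. For fixed $W$,
$$\mathbb EH_t(W)=M_t-\beta_t(W)I,\qquad0\le\beta_t(W)=\frac{\operatorname{tr}(Q_WM_t)}{n-k}\lesssim\frac{\|Q_WP_t\|^2}n.\tag{7}$$
Both $Z_\pm$ have mean $Z=(\bar M-\bar\beta I)V$, where bars average $M_t$ and $\beta_t(V)$ over $I_1$. Lemma 1 gives $\|Z\|\lesssim1$.

Let $\tilde S$ be a $k$-dimensional space containing the columns of $Z$, with frame $\tilde U$ and projector $P$. Put
$$Q=I-P,\qquad\theta_t=d(S_t,\tilde S),\qquad\Theta=\Theta(\tilde S),\qquad\lambda^2=\rho^2+\kappa\Theta^2/T.$$
By (6), $\lambda\le\rho+\eta\Theta\lesssim\eta$.

**Lemma 2 (Two bases).** *With conditional probability at least $1-\alpha/4$:*

*(a) $\|Z_-^\top QZ_+\|\lesssim\lambda^2$.*

*(b) $\|QZ_\pm\|^2\lesssim(\tau^2n+\kappa\Theta^2)/T$.*

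*(c) $\operatorname{avg}_{t\le T}\|P_tQZ_\pm\|^2\lesssim\lambda^2\Theta^2$.*

*(d) $\|P(Z_\pm-Z)\|+\max_t\|P_t(Z_\pm-Z)\|\lesssim\eta$.*

*Proof.* Let $y_t$ be a column of $H_t(V)V$. For fixed $u$,
$$|\langle u,x_t\rangle|_8\lesssim\|P_tu\|+\sigma\|u\|,\qquad|V^\top x_t|_8\lesssim1+\sigma b\lesssim\sqrt\kappa .$$
The scalar $\|Q_Vx_t\|^2/(n-k)$ has $L^4$ norm $\lesssim n^{-1}+\sigma^2$. Since $\sigma^2b\lesssim\tau$,
$$|\langle u,y_t\rangle|_4\lesssim\sqrt\kappa\|P_tu\|+\tau\|u\|+\|V^\top u\|/n.\tag{8}$$
Thus $\mathbb E[Qy_ty_t^\top Q]\preceq C\Gamma_t$, where $\Gamma_t=\tau^2I+\kappa QP_tQ+QVV^\top Q/n^2$. Lemma 1(b) yields
$$\operatorname{avg}\operatorname{tr}\Gamma_t\lesssim\tau^2n+\kappa\Theta^2,\qquad\operatorname{avg}\|\Gamma_t\|_F\lesssim\tau^2\sqrt n+\kappa\Theta^2=T\lambda^2.$$
Each column of $QZ_\pm$ is centred, with covariance $\preceq C\operatorname{avg}\Gamma_t/T$. Markov's inequality and $\|QP_t\|_F\le\theta_t$ give (b) and (c).

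For (a), take two columns $y_t,y_t'$ and put $m_t=\mathbb EQy_t$ and $m_t'=\mathbb EQy_t'$. Both sequences sum to zero over $I_1$. The corresponding entry is
$$|I_1|^{-2}\sum_{s,t}\big\langle(1-\zeta_s)Qy_s-m_s,\ (1+\zeta_t)Qy_t'-m_t'\big\rangle .$$
Off-diagonal terms are centred, and uncorrelated unless they have the same unordered index pair. Their contribution has second moment $\lesssim T^{-4}\sum_{s,t}\operatorname{tr}(\Gamma_s\Gamma_t)\lesssim\lambda^4$.

On the diagonal, $(1-\zeta_t)(1+\zeta_t)=0$, so every surviving product contains $m_t$ or $m_t'$. Both $m_tm_t^\top$ and $m_t'm_t'^\top$ are $\preceq C\Gamma_t$. Each product therefore has $L^1$ norm $\lesssim\|\Gamma_t\|_F$, and the diagonal contributes $O(\lambda^2)$ in $L^1$. This proves (a).

Finally, (8) and (T1) give $|u^\top(Z_\pm-Z)|_4\lesssim\kappa/\sqrt T$ for unit $u$. This bounds the first term of (d). In Regime I, (b) then gives $\|Z_\pm-Z\|\lesssim\eta$. In Regime II, $\kappa\le2$, and a fourth-moment union bound makes the maximum in (d) $O(T^{-1/4})$. ∎

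### A.4 The energy check

Condition also on fold $I_1$ and its signs, in the event of Lemma 2. Write $\bar M_J=\operatorname{avg}_{t\in J}M_t$.

**Lemma 3.** *Under the null, $s_{\min}(Z)\ge2/3$ and $\Theta\lesssim\rho$. Moreover, with conditional probability at least $1-\alpha/4$:*

*(a) Under the null, the energy check does not reject.*

*(b) For any path, the energy check rejects unless*
$$s_{\min}(Z)\ge\frac1{5A}\quad\text{and}\quad\tilde U^\top\bar M_J\tilde U\succeq cI\ \text{ for all windows }J.\tag{9}$$

*Proof.* We have $\|Z_+\|\lesssim b$ and $\max_t\|P_tZ_+\|\lesssim1$. The entries of each summand of $\Psi_J$ therefore have sub-exponential norm
$$\lesssim(1+\sigma b)^2+b^2(n^{-1}+\sigma^2)\lesssim\kappa.$$
Bernstein's inequality bounds $\Pr(\|\Psi_J-\mathbb E\Psi_J\|>1/16)$ by $2k^2e^{-ch/\kappa^2}$. There are at most $T/\kappa^2$ windows. For large $C_h$, all deviations are at most $1/16$ with the required probability.

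Suppose $S_t\equiv S=\operatorname{span}(U)$. Then $\bar\beta\lesssim\eta$ by (7), using Lemma 1(b) in Regime I and $n>T$ in Regime II. Also
$$U^\top Z=(U^\top\bar MU-\bar\beta I)U^\top V,\qquad(I-P_S)Z=-\bar\beta(I-P_S)V.$$
The first matrix has least singular value at least $2/3$. The second has norm $\lesssim\tau/\sqrt{nT}\le\rho$. Hence $\Theta\lesssim\rho$.

Lemma 2(d) gives $s_{\min}(U^\top Z_+)\ge1/2$. Moreover $\beta_t(Z_+)\|Z_+\|^2\lesssim\eta$. In Regime I this holds because the span of $Z_+$ is within $O(\eta)$ of $S$. In Regime II it holds because $b^2/n\le2/\sqrt T$. Thus $\mathbb E\Psi_J\succeq(1/4-C\eta)I\succeq\frac3{16}I$, which proves (a).

For any path, non-rejection and $\beta_t\ge0$ imply $Z_+^\top\bar M_JZ_+\succeq I/16$. By Lemma 2(d), $Z^\top\bar M_JZ\succeq I/25$. Since $\|\bar M_J\|\le A^2$ and $\|Z\|\lesssim1$, (9) follows. ∎

### A.5 Moments and signal of the motion score

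Fix $m\in\mathcal G$ and put $w=T/m$. Define
$$\xi_B=\operatorname*{avg}_{s\ne t\in B}K_{st},\qquad F_t=QM_tP,\qquad\mathcal S_m=\operatorname*{avg}_B\operatorname*{avg}_{s\ne t\in B}\langle F_s,F_t\rangle_F.$$

**Lemma 4 (Moments).** *If $s_{\min}(Z)\ge1/(5A)$, then $\Pi$ exists and*
$$|\mathbb E\mathcal K_m-\mathcal S_m|+\sqrt{\operatorname{Var}\mathcal K_m}\lesssim\sqrt m\rho^2+\rho\Theta+(\eta+w^{-1/2})\Theta^2.\tag{10}$$
*Under the null, $|\mathbb E\mathcal K_m|\lesssim\rho^2$ and $|\xi_B-\mathbb E\xi_B|_4\lesssim m\rho^2$.*

*Proof. Step 1: the projector.* By Lemma 2(d), the matrices $\tilde U^\top Z_\pm$ have bounded inverses. Put $W_\pm=QZ_\pm(\tilde U^\top Z_\pm)^{-1}$. By Lemma 2(a), $G=(I+W_-^\top W_+)^{-1}$ exists and $\|G-I\|\lesssim\lambda^2$. Then
$$\Pi=(\tilde U+W_+)G(\tilde U+W_-)^\top,\qquad\Pi^2=\Pi .$$
Define
$$\gamma_t=\|P_tW_+\|+\|P_tW_-\|,\qquad g_{st}=\lambda^2+\gamma_s+\gamma_t,\qquad\phi^2=\tau^2n/T+\Theta^2 .$$
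Lemma 2 gives $\max\gamma_t\lesssim\eta$, $\operatorname{avg}\gamma_t^2\lesssim\lambda^2\Theta^2$ and $\|W_\pm\|\lesssim\phi\lesssim b$. Expanding $\Pi$ yields
$$\begin{gathered}\|P_s(\Pi-P)P_t\|\lesssim g_{st},\qquad\|I-\Pi\|_F\lesssim\sqrt n+b^2\lesssim\sqrt n,\\\|(I-\Pi)P_t\|+\|P_t(I-\Pi)\|\lesssim\theta_t+\phi .\end{gathered}\tag{11}$$

*Step 2: the mean.* We have $\mathbb Ex_tx_t^\top=M_t+\sigma_t^2I$. For $s\ne t$, idempotence gives
$$\mathbb E[K_{st}\mid x_s]=x_s^\top(I-\Pi)M_t\Pi x_s,\qquad\mathbb E[K_{st}\mid x_t]=x_t^\top\Pi M_s(I-\Pi)x_t,$$
$$\mathbb EK_{st}=\operatorname{tr}(\Pi M_s(I-\Pi)M_t)=\langle F_s,F_t\rangle_F+O(g_{st}).$$
Therefore $|\mathbb E\mathcal K_m-\mathcal S_m|\lesssim\lambda^2+\lambda\Theta$.

*Step 3: one block.* Put $q_{st}=\theta_s\theta_t+g_{st}+\sigma(\theta_s+\theta_t+\phi)$. Split each observation into signal and noise. For a fixed matrix $N$, conditioning and Minkowski's inequality give $|\varepsilon_s^\top N\varepsilon_t|_8\lesssim\sigma^2\|N\|_F$. With (6) and (11),
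$$|(\tilde U+W_\pm)^\top x_t|_8\lesssim\sqrt\kappa,\qquad|x_s^\top(I-\Pi)x_t|_8\lesssim q_{st}+\sigma^2\sqrt n .$$
Likewise $P_t(I-\Pi)x_s$ and $P_t(I-\Pi)^\top x_s$ have $L^8$ norm $\lesssim q_{st}$. Hölder's inequality gives
$$|K_{st}|_4\lesssim\kappa q_{st}+\tau^2\sqrt n,\qquad|\mathbb E[K_{st}\mid x_s]|_4+|\mathbb E[K_{st}\mid x_t]|_4\lesssim\sqrt\kappa\,q_{st}.$$

Take the Hoeffding decomposition of $\xi_B$, noting that $|B|\asymp w$. Apply (T1) once to its linear part. Apply it twice to the degenerate part, first in the larger index and then in the smaller. We obtain
$$|\xi_B-\mathbb E\xi_B|_4^2\lesssim\frac{\tau^4n}{w^2}+\frac\kappa w\operatorname*{avg}_{s,t\in B}q_{st}^2.\tag{12}$$
Here a term $\kappa^2w^{-2}\operatorname{avg}q_{st}^2$ has been absorbed. If $\sigma\le1$, the second term of (12) dominates it. If $\sigma>1$, the first does, since $q_{st}\lesssim1+\sigma b\lesssim\sigma$.

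*Step 4: all blocks.* The blocks are independent, so
$$\operatorname{Var}\mathcal K_m\lesssim m\rho^4+\frac\kappa T\operatorname*{avg}_B\operatorname*{avg}_{s,t\in B}q_{st}^2 .$$
We bound the three parts of $q_{st}$ in turn.

- We have $\kappa\theta_s^2\theta_t^2\lesssim\theta_s^2\theta_t^2+\tau^2\theta_t^2$ and $\operatorname{avg}_B(\operatorname{avg}_{t\in B}\theta_t^2)^2\lesssim m\Theta^4$. The first part contributes $O(\Theta^4/w+\rho^2\Theta^2)$.
- The part $g_{st}$ contributes $O(\lambda^4+\lambda^2\Theta^2)$.
- The last part contributes $O(\tau^2\phi^2/T)=O(\rho^4+\rho^2\Theta^2)$.

Since $\lambda\le\rho+\eta\Theta$, (10) follows.

Under the null, $\theta_t=\Theta\lesssim\rho$, and $\gamma_t$ is constant and $O(\rho^2)$. So $|\mathcal S_m|+|\mathbb E\mathcal K_m|\lesssim\rho^2$ and $q_{st}\lesssim\rho^2+\sigma\tau\sqrt{n/T}$. The right side of (12) is then $O(\tau^4n/w^2)=O(m^2\rho^4)$. ∎

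**Lemma 5 (Signal).** *If (9) holds, then*
$$\mathcal S_m\ge c\Theta^2-C\{\omega(w)^2+\omega(6h)^2+\Theta^2/w\}.$$
*The term $\omega(6h)^2$ can be omitted if the diameter is at most a small constant $\psi_0$.*

*Proof.* For a block or window $E$ containing $t$, put $\delta_t(E)=\operatorname{avg}_{s\in E}d(S_s,S_t)$. Align the frame of each $S_s$ with $U_t$. This gives
$$\|\bar M_E-U_t\Lambda U_t^\top\|_F\lesssim\delta_t(E)\quad\text{for some }I\preceq\Lambda\preceq A^2I .$$
Let $c_t=s_{\min}(U_t^\top\tilde U)$. Apply the display to the block $B$ containing $t$, and use $\|QU_t\Lambda U_t^\top\tilde U\|_F\ge\frac2\pi\theta_tc_t$. With $\bar F_B=\operatorname{avg}_{s\in B}F_s$,
$$\theta_tc_t\lesssim\|\bar F_B\|_F+\delta_t(B).$$
Apply it next to the window $J$ containing $t$. By (9), $1\lesssim c_t+\delta_t(J)$. Together these give
$$\theta_t\lesssim\|\bar F_B\|_F+\delta_t(B)+\theta_t\delta_t(J).\tag{13}$$
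For small diameter, the last term is absorbed on the left. In general it is $O(\delta_t(J))$.

Jensen's inequality and summation over lags give
$$\operatorname*{avg}_{I_2}\delta_t(B)^2\lesssim\omega(w)^2,\qquad\operatorname*{avg}_{I_2}\delta_t(J)^2\lesssim\omega(6h)^2 .$$
Every time is within two steps of $I_2$, so $\Theta^2\lesssim\operatorname{avg}_{I_2}\theta_t^2+\omega(2)^2$. Squaring and averaging (13) therefore yields
$$\Theta^2\lesssim\operatorname*{avg}_B\|\bar F_B\|_F^2+\omega(w)^2+\omega(6h)^2,$$
without the last term when the diameter is small. Finally $\|F_t\|_F\lesssim\theta_t$, so removing the diagonal pairs gives $\mathcal S_m\ge\operatorname{avg}_B\|\bar F_B\|_F^2-C\Theta^2/w$. ∎

### A.6 Level and power (Theorem 3)

The events of Lemmas 1–3 fail with total probability at most $3\alpha/4$. The score bounds below are conditional only on the first two folds and the auxiliary signs. We combine them with the energy event by a union bound.

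**Level.** Under the null, on these events, $\Pi$ exists and the energy check does not reject. For large $C_1$, Lemma 4 and (T2) bound the probability that any score exceeds its threshold by
$$\sum_{j\ge0}\Big\{\frac C{2^jC_1^4}+(3+j)^{-cC_1^2}\Big\}\le\frac\alpha4 .$$
For one prespecified scale with $\ell_m$ replaced by $1$, Chebyshev's inequality suffices.

**Power.** Property (9) is determined by the path and the first fold. If it fails, the energy check rejects on the event of Lemma 3.

If it holds, let $m$ attain the minimum in (2). Apply Lemmas 4 and 5 and Chebyshev's inequality. Take $\eta$ small and $w_0$ large, and bound $\rho\Theta$ by a small multiple of $\Theta^2$ plus $C\rho^2$. With conditional probability at least $1-\alpha/4$,
$$\mathcal K_m\ge c\Theta^2-C\{\omega(T/m)^2+\omega(6h)^2+\sqrt m\rho^2\}.$$
Since $\Theta\ge D/2$, condition (2) with a large constant makes this exceed $C_1\rho^2\sqrt{m\ell_m}$. The same argument applies at a single scale, and Lemma 5 removes $\omega(6h)$ when the diameter is at most $\psi_0$. ∎
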